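# Pigeons That Do Not Know the Target: A Qubit Threshold for Distributed Certification of Low-Rank States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, building on work of Doosti, Sweke and Wadhwa, determined how many nodes are needed to certify a $d$-dimensional state when each node holds one copy, has public coins, and sends $n_c$ bits and $n_q$ qubits to a referee. The hardest target is maximally mixed, and for it a qubit is worth exactly two bits. We ask what happens when the target has rank $r$ and only the referee knows it. We find the sample complexity up to constant factors in all parameters, except for at most four values of $n_q$ near $\log r$. The answer has a threshold there: four extra qubits per node can save a factor of order $\sqrt{d/r}$, which no number of classical bits can do. For pure targets, the threshold lies between zero qubits and one.

## 1 Introduction

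This paper studies quantum state certification when the copies of the unknown state and the description of the target are held by different parties. We use the public-coin model of Doosti, Sweke and Wadhwa [DSW26] and add the rank of the target as a parameter.

**Definition 1.1 (Blind Certification).** Each of $m$ nodes holds one copy of an unknown state $\rho$ on $\mathbb C^d$. A referee holds a description of a state $\sigma$ of rank at most $r$. Each node sends the referee $n_c$ bits and $n_q$ qubits. Its operation may depend on the parameters, its index and public coins, but not on $\sigma$. For every such $\sigma$, and every $\rho$ of any rank, the referee must:

1. accept with probability at least $2/3$ if $\rho=\sigma$;
2. reject with probability at least $2/3$ if $\|\rho-\sigma\|_1\ge\varepsilon$.

The least such $m$ is denoted $m^*$.

Throughout, $d\ge4$ is a power of two, $n_q\le\log d$, $n_c+n_q\ge1$, and $\varepsilon$ is at most a small absolute constant. We write
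$$K=2^{n_c},\qquad q=2^{n_q},\qquad D=q\min\{Kq,d\}.$$
Thus $D=2^{n_c+2n_q}$ when $n_c+n_q\le\log d$. The full-rank case is understood.

**Theorem 1.1 ([Che26, CDSW26]).** *If $r=d\ge 8$ and $n_c+n_q\le\log d$, then $m^*=\Theta\big(d^2/(\sqrt D\,\varepsilon^2)\big)$.*

The protocol behind this theorem never tells the nodes what $\sigma$ is. This costs nothing, since the lower bound holds for the single target $I/d$. However, the states that one wants to certify are usually pure or of low rank. Nodes that knew such a target could restrict attention to its support, and $d$ would drop out of the problem. Blind nodes must compress their copies without knowing which subspace matters.

> *How many nodes are needed to certify a low-rank state that only the referee knows? Is a qubit still worth two bits?*

### 1.1 Our Results

The answer depends on whether the quantum part of the message has dimension above or below the rank.

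**Theorem 1.2 (Above the Threshold).** *If $q\ge2r$, then*
$$m^*=\Theta\left(\frac r{\varepsilon^2}\Big(1+\frac{rd}D\Big)\right).$$

**Theorem 1.3 (Below the Threshold).** *If $q\le r/8$, then*
$$m^*=\Theta\left(\frac{rd}{D\varepsilon^2}\,\min\Big\{\sqrt D,\ r+\frac1{\varepsilon^2}\Big\}\right).$$

For $r/8<q<2r$, our bounds place $m^*$ between these two expressions, up to constants. Neither theorem restricts $n_c$.

Applied to a rank-$r$ target, the protocol of [Che26] uses $O(rd/(\sqrt D\varepsilon^2))$ nodes. Above the threshold, the true complexity falls like $1/D$ instead. It reaches the centralized rate $r/\varepsilon^2$ once $n_c+2n_q\ge\log(rd)$.

To see the threshold, let classical bits be free and let $\varepsilon\le(rd)^{-1/4}$. Then $q=r/8$ requires $\Theta(\sqrt{rd}/\varepsilon^2)$ nodes, whereas $q=2r$ requires only $\Theta(r/\varepsilon^2)$. The exchange rate of two bits per qubit holds on each side of the threshold and fails across it.

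For pure targets, Theorem 1.2 covers every $n_q\ge1$. We settle the remaining case up to a logarithm.

**Theorem 1.4 (Pure Targets, Classical Messages).** *If $r=1$ and $n_q=0$, so that $D=\min\{K,d\}$, then*
$$\Omega\left(\min\Big\{\frac d{\sqrt D\varepsilon^2},\frac d{D\varepsilon^4\log(1/\varepsilon)}\Big\}\right)\le m^*\le O\left(\min\Big\{\frac d{\sqrt D\varepsilon^2},\frac d{D\varepsilon^4}\Big\}\right).$$

Table 1 shows what the results give when classical communication is unlimited.

| Target | Below the threshold | Above the threshold |
|---|---|---|
| Pure | $n_q=0$: $\ \Theta(\min\{\sqrt d/\varepsilon^2,\,1/\varepsilon^4\})^\dagger$ | $n_q\ge1$: $\ \Theta(1/\varepsilon^2)$ |
| Rank $r$, with $\varepsilon\le(rd)^{-1/4}$ | $q\le r/8$: $\ \Theta(r\sqrt{d/q}/\varepsilon^2)$ | $q\ge2r$: $\ \Theta(r/\varepsilon^2)$ |

*Table 1: Blind certification with free classical bits. The $\dagger$ marks a bound that is tight up to a factor $\log(1/\varepsilon)$.*

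### 1.2 Our Techniques

#### 1.2.1 Lower Bound Techniques

We draw the target at random and use the symmetrized $\chi^2$ divergence, as in [Che26]. The new difficulty is that this divergence involves the inverse of the message state $\mathcal I(\sigma)$. That state is now random, and it may be singular.

We mix an independent random state, which we call a mask, into the target. When $q$ is small compared with $r$, the mask forces $\mathcal I(\sigma)$ to dominate a multiple of $\mathcal I(I/d)$, for any instrument $\mathcal I$. The referee then has no rare event to look for, and a small tilt of the support is hard to detect.

For large $q$, domination fails, but only on a part of the message space of probability $O(D/(rd))$. We show that this part tells the referee no more than an erasure channel with that success probability would.

#### 1.2.2 Upper Bound Techniques

A state far from $\sigma$ either differs from $\sigma$ within the support, or leaks weight $\Omega(\varepsilon^2)$ out of it. We detect the first case with a form of classical shadows in which $n_q$ qubits stay unmeasured. The same shadows estimate the leakage, at a cost proportional to $1/\varepsilon^4$.

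When $q\ge2r$, the nodes can do better. They discard so little that $\mathcal I(\sigma)$ has a large kernel, even if most of them must then report failure. A single message in this kernel proves that $\rho\ne\sigma$.

### 1.3 Related Work

The model comes from classical distributed testing [ACT20]. The closest works are [DSW26, Che26] and the joint paper [CDSW26], which treat worst-case targets. Liu and Acharya [LA24] treat classical messages. We use the symmetrized Ingster–Suslina lemma and the Haar-instrument tester of [Che26]. The first inequality in our Lemma 4.1 is proved by the argument of [Che26, Lemma 4.2].

Centralized certification of rank-$r$ targets takes $\Theta(r/\varepsilon^2)$ copies [OW15, BOW19]. The instance-optimal results of [CLO22, OW25] allow the measurement to depend on $\sigma$. Those works also use off-diagonal perturbations as hard instances.

Our shadows extend those of Huang, Kueng and Preskill [HKP20], and our variance calculation uses the swap cancellation of [BOW19]. The kernel test has two precedents. Winter showed that about half of the qubits of a pure state suffice to identify it [Win04, HW12]. Huang, Preskill and Soleimanifar certify pure states by measuring all qubits but one and comparing the last with its expected state [HPS24].

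The quantity $rd$ also appears in Hayden and Penington's transmission of subspaces known only to the receiver [HP20]. These coding results concern one faithful transmission. Our lower bounds must handle many messages, each of which may be very weak.

## 2 Preliminaries

We write $\|\cdot\|_p$ for Schatten norms, and $\lesssim$ for inequality up to an absolute constant. Inverses are taken on supports.

A node applies an *instrument* $\mathcal I(X)=\bigoplus_{c\in[K]}\mathcal I_c(X)$. Each $\mathcal I_c:\mathbb C^{d\times d}\to\mathbb C^{q\times q}$ is completely positive, and $\mathcal I$ preserves trace. Its adjoint $\mathcal I^*$ is unital. We set $T=\mathcal I(I)=\bigoplus_cT_c$. Every $\mathcal I(X)$ is supported on the support of $T$.

We use the Schur complement in the form
$$\begin{pmatrix}A&Y\\Y^\dagger&B\end{pmatrix}\succeq0\quad\Longrightarrow\quad Y^\dagger A^{-1}Y\preceq B\quad\text{and}\quad Y^\dagger Y\preceq\|A\|_\infty B.\tag{2.1}$$
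Completely positive maps preserve the hypothesis. Hence, for any $X$ and any Hermitian $B$,
$$\operatorname{Tr}[\mathcal I(X)^\dagger T^{-1}\mathcal I(X)]\le\|X\|_2^2,\qquad \mathcal I^*(B)^2\preceq\mathcal I^*(B^2).\tag{2.2}$$

We need two Haar averages. If $P$ is a uniformly random rank-$k$ projector on $\mathbb C^n$, then
$$\mathbb E[P\otimes P]=\alpha I+\beta\,\mathrm{SWAP},\qquad\alpha=\frac{k(kn-1)}{n(n^2-1)}\le\frac{k^2}{n^2},\qquad\beta=\frac{k(n-k)}{n(n^2-1)}\le\frac k{n^2}.\tag{2.3}$$
If $U$ is Haar random on $\mathbb C^d$ and $Y$ is traceless, then for every $F$,
$$\mathbb E\,|\operatorname{Tr}[FUYU^\dagger]|^2\le\frac{\|F\|_2^2\|Y\|_2^2}{d^2-1}.\tag{2.4}$$

Given an instrument and a reference state $\sigma$, put $S=\mathcal I(\sigma)=\bigoplus_cS_c$. For Hermitian $X,Y$, define
$$\mathcal F(X,Y)=\operatorname{Tr}\big[S^{-1/2}\mathcal I(X)S^{-1/2}\mathcal I(Y)\big],\qquad\mathcal F(X)=\mathcal F(X,X).$$

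**Lemma 2.1 ([Che26, Lemmas 2.1 and 3.2], after [TKRWV10, OW25]).** *Let $\mathcal F_i$ be the form associated with $\mathcal I_i$ and $\sigma$. Let $\sigma+\Delta$ be a random state such that each $\mathcal I_i(\Delta)$ is supported on the support of $\mathcal I_i(\sigma)$. If $\Delta'$ is an independent copy of $\Delta$, then*
$$\Big\|\mathbb E\bigotimes_i\mathcal I_i(\sigma+\Delta)-\bigotimes_i\mathcal I_i(\sigma)\Big\|_1^2\le\mathbb E\exp\Big(\sum_i\mathcal F_i(\Delta,\Delta')\Big)-1.$$

Finally, we recall some standard facts. The first three are in [Ver18, Chapters 2 and 4], and the last follows from [OD14, Theorem 9.21].

- **Bernstein.** If the $\xi_j$ are independent standard exponentials and $\|a\|_\infty,\|a\|_2^2\le1/s$, then $\Pr[|\sum_ja_j(\xi_j-1)|\ge1/4]\le2e^{-\Omega(s)}$.
- **Nets.** For $t\le1$, the unit sphere of $\mathbb C^q$ has a $t$-net of size at most $(3/t)^{2q}$. It has a $1/4$-net of size at most $81^q$, on which $\max_x|x^\dagger Ax|\ge\|A\|_\infty/2$ for every Hermitian $A$.
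- **Sign matrices.** There is a constant $C_0$ such that, for $k\le l$, a uniform $Z\in\{\pm1\}^{k\times l}$ has $\|Z\|_\infty\le C_0\sqrt l$ with probability at least $0.999$.
- **Hypercontractivity.** A polynomial $f$ of degree at most two in uniform signs satisfies $\|f\|_{L_p}\le p\|f\|_{L_2}$ for all $p\ge1$.

## 3 Lower Bound Approach

Our perturbations are Hermitian matrices $X_z$ indexed by uniform signs $z$. For a positive semidefinite real quadratic form $\mathcal G$, define
$$\Lambda(\mathcal G,X)=\big(\mathbb E_{z,z'}\,\mathcal G(X_z,X_{z'})^2\big)^{1/2}.$$
If $X_z$ is linear in $z$, this is the Hilbert–Schmidt norm of the matrix of the form $z\mapsto\mathcal G(X_z)$.

**Lemma 3.1.** *The following hold.*

1. *$\Lambda$ is monotone and subadditive in $\mathcal G$. It depends only on the restriction of $\mathcal G$ to the span of the $X_z$.*
2. *$\Lambda(\mathcal G,X)\le\mathbb E_z\,\mathcal G(X_z)$, and $\Lambda(\mathcal G,X+Y)\le2\Lambda(\mathcal G,X)+2\Lambda(\mathcal G,Y)$.*
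3. *Fix $X$ and forms $\mathcal G_c$. If the random weights $\kappa_c\ge0$ satisfy $\mathbb E\kappa_c^2\le C$, then $\mathbb E\,\Lambda(\sum_c\kappa_c\mathcal G_c,X)^2\le C\,\Lambda(\sum_c\mathcal G_c,X)^2$.*

*Proof.* View $X_z$ as a real vector with second-moment matrix $\Sigma_X$. Then
$$\Lambda(\mathcal G,X)=\|\Sigma_X^{1/2}\mathcal G\,\Sigma_X^{1/2}\|_2=\|\mathcal G^{1/2}\Sigma_X\mathcal G^{1/2}\|_2.$$
On positive matrices, $\|\cdot\|_2$ is monotone and at most the trace. Together with $\Sigma_{X+Y}\preceq2\Sigma_X+2\Sigma_Y$, this gives the first two parts.

For the third, expand the square as $\sum_{c,c'}\kappa_c\kappa_{c'}\operatorname{Tr}[\Sigma_X\mathcal G_c\Sigma_X\mathcal G_{c'}]$. Each trace is nonnegative, and $\mathbb E\kappa_c\kappa_{c'}\le C$. ∎

The next lemma shows that it is enough to bound $\Lambda$.

**Lemma 3.2.** *There is a constant $c_0>0$ with the following property. Let $\Delta_z$ be a Hermitian matrix whose entries have degree at most two in $z$. Suppose that, on a set of "good" $z$ of probability at least $0.999$, the matrix $\sigma+\Delta_z$ is a state satisfying the support condition of Lemma 2.1. If $\sum_i\Lambda(\mathcal F_i,\Delta)\le c_0$, then*
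$$\Big\|\mathbb E_{z\text{ good}}\bigotimes_i\mathcal I_i(\sigma+\Delta_z)-\bigotimes_i\mathcal I_i(\sigma)\Big\|_1\le\frac19.$$

*Proof.* Let $f(z,z')=\sum_i\mathcal F_i(\Delta_z,\Delta_{z'})$, so that $\|f\|_{L_2}\le c_0$. Put $\delta=\sqrt{1000}\,c_0$, and let $\mathcal Z$ consist of the good $z$ with $\|f(z,\cdot)\|_{L_2}\le\delta$. By Markov's inequality, $\Pr[\mathcal Z]\ge0.998$. For $z\in\mathcal Z$, hypercontractivity gives
$$\mathbb E_{z'}e^{f(z,z')}\le1+\sum_{p\ge1}\frac{(p\delta)^p}{p!}\le\frac1{1-e\delta}.$$
Hence $\mathbb E[e^f\mid z,z'\in\mathcal Z]\le0.998^{-2}/(1-e\delta)\le1.01$ if $c_0$ is small. By Lemma 2.1, the distance is at most $0.1$ when $z$ is uniform on $\mathcal Z$. Averaging over all good $z$ instead changes it by at most $0.004$. ∎

**Corollary 3.1.** *Let $(\sigma,\Delta)$ be random, with $\operatorname{rank}\sigma\le r$ and $\|\Delta_z\|_1\ge\varepsilon$ for good $z$. Suppose that for every fixed instrument, the conditions on $\Delta$ in Lemma 3.2 hold almost surely and $\mathbb E\,\Lambda(\mathcal F,\Delta)\le\eta$. Then $m^*=\Omega(1/\eta)$.*

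*Proof.* In a blind protocol the instruments are independent of $(\sigma,\Delta)$. So if $m\eta\le c_0/10$, Lemma 3.2 applies with probability at least $0.9$ over $(\sigma,\Delta)$ and the coins. The average acceptance probabilities on $\sigma$ and on a good $\sigma+\Delta_z$ then differ by at most $0.1+1/18<1/3$, a contradiction. ∎

We now define two hard instances.

**Definition 3.1.** Suppose $r\ge8$. Put $k=\lfloor r/8\rfloor$, $n=d/2$ and $\theta=2C_0\varepsilon$.

The *mask* is $\sigma_0=GG^\dagger/\|G\|_2^2$. Here $G$ is a standard complex Gaussian $d\times5k$ matrix, conditioned on $\|G\|_2^2\le10kd$. This event has probability at least $1/2$.

Independently, choose a uniformly random orthogonal splitting $\mathbb C^d=\mathcal H_1\oplus\mathcal H_2$ into halves. Choose independent Haar isometries $V_1:\mathbb C^k\to\mathcal H_1$ and $V_2:\mathbb C^l\to\mathcal H_2$, where $l$ is specified below, and let $P_j=V_jV_j^\dagger$. For $Z\in\{\pm1\}^{k\times l}$, put
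$$X_Z=V_1ZV_2^\dagger+V_2Z^{\mathsf T}V_1^\dagger.$$

- The *inner instance* has $l=k$ and
$$\sigma=\frac{\sigma_0}2+\frac{P_1+P_2}{4k},\qquad\Delta_Z=\frac{\theta}{4k^{3/2}}X_Z.$$
- The *tilted instance* has $l=n$. With $W=V_2Z^{\mathsf T}/\sqrt n$, it is
$$\sigma=\frac{\sigma_0}2+\frac{P_1}{2k},\qquad\Delta_Z=\frac{\sin\theta\cos\theta}{2k\sqrt n}X_Z+\frac{\sin^2\theta}{2k}(WW^\dagger-P_1).$$

Call $Z$ good if $\|Z\|_\infty\le C_0\sqrt l$.

Both targets have rank at most $7k\le r$, and both perturbations are traceless. For good $Z$, the matrix $\sigma+\Delta_Z$ is a state. In the inner instance this follows from $\|\Delta_Z\|_\infty\le1/(4k)$. In the tilted instance, adding $\Delta_Z$ just replaces $V_1$ by $\cos\theta\,V_1+\sin\theta\,W$.

For good $Z$ we also have
$$\|X_Z\|_1=2\|Z\|_1\ge2\|Z\|_2^2/\|Z\|_\infty\ge2k\sqrt l/C_0.$$
Deleting the two diagonal blocks of a matrix does not increase its trace norm. Thus $\|\Delta_Z\|_1\ge\varepsilon$ in both instances.

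## 4 Lower Bounds for General Rank

In this section $r\ge8$ and $\lambda=q/(5k)$. We state four lemmas, deduce the lower bounds from them, and then prove the lemmas.

Fix an instrument. In each block choose an orthonormal eigenbasis of the support of $T_c$. Write $t_u$ for the eigenvalue of the basis vector $u$, and $u\sim v$ when $u$ and $v$ lie in the same block. Define
$$w_{uv}=\frac1{\sqrt{t_ut_v}}+\frac1{t_u+\lambda}+\frac1{t_v+\lambda},\qquad F_{uv}=\sqrt{w_{uv}}\;\mathcal I^*(|v\rangle\langle u|),$$
and
$$\mathcal K(X)=\sum_{u\sim v}w_{uv}\,|\langle u|\mathcal I(X)|v\rangle|^2=\sum_{u\sim v}|\operatorname{Tr}[F_{uv}X]|^2.$$
Let $\mathcal K_c$ be the contribution of block $c$. Unlike $\mathcal F$, these forms do not depend on the target.

**Lemma 4.1.** *We have $\mathcal K(X)\le3\|X\|_2^2$ for all $X$, and $\sum_{u\sim v}\|F_{uv}\|_2^2\le3D$. Moreover, $N=\sum_{u\sim v}F_{uv}F_{uv}^\dagger$ satisfies $\|N\|_2^2\lesssim(q+k)D$.*

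**Lemma 4.2.** *For $k\le l\le n$, the perturbation $X_Z$ of Definition 3.1 satisfies*
$$\mathbb E\,\Lambda(\mathcal K,X)^2\lesssim\frac{kl}{d^4}\big(l(q+k)D+D^2\big).$$

**Lemma 4.3 (Masking).** *There are random variables $\kappa_c$, depending only on $G$ and the instrument, with $\mathbb E\kappa_c^2\lesssim1$, such that for every state $\sigma\succeq\sigma_0/2$:*

1. *$T_c+\lambda I\preceq\kappa_c(dS_c+\lambda I)$;*
2. *if $q\le k$, then $T_c\preceq\kappa_c\,dS_c$.*

**Lemma 4.4 (Domination).** *Let $M_c=\mathcal I_c^*\big(\lambda(T_c+\lambda I)^{-1}\big)$.*

1. *If $q\le k$, then in either instance $\mathcal F(X)\le d\sum_c\kappa_c\mathcal K_c(X)$ for all Hermitian $X$.*
2. *For any $q$, in the inner instance, every Hermitian $X$ supported on the range of $P_1+P_2$ satisfies*
$$\mathcal F(X)\le\sum_c\kappa_c\big(d\,\mathcal K_c(X)+4k\operatorname{Tr}[M_cX^2]\big).$$

These lemmas give the following bounds.

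**Theorem 4.1.** *Let $r\ge8$. For every $q$,*
$$m^*\gtrsim\frac{rd}{D\varepsilon^2}\min\{\sqrt D,\ r\}.\tag{4.1}$$
*If $q\le r/8$, then also*
$$m^*\gtrsim\frac{rd}{D\varepsilon^2}\min\{\sqrt D,\ \varepsilon^{-2}\}.\tag{4.2}$$

*Proof of (4.1).* Use the inner instance. The support condition holds because $\Delta_Z$ is supported on the support of $\sigma$. Since $q^2\le D$, we have $kq\le k^2+D$. Lemma 4.2 with $l=k$ therefore gives
$$\mathbb E\,\Lambda(d\mathcal K,\Delta)^2\lesssim\frac{\theta^4}{k^4d^2}\,(k^2D+D^2).\tag{4.3}$$
The mask is independent of $\Delta$. So if $q\le k$, Lemmas 4.4(1) and 3.1 give the same bound for $\mathbb E\,\Lambda(\mathcal F,\Delta)^2$.

Suppose $q>k$, and let $M=\sum_cM_c$. Then $0\preceq M\preceq I$, and
$$\operatorname{Tr}M=\sum_u\frac{\lambda t_u}{t_u+\lambda}\le\min\{Kq\lambda,\ d\}\le\frac Dk.$$
Put $M^{(j)}=V_j^\dagger MV_j$. By (2.3),
$$\mathbb E\|M^{(j)}\|_2^2\le\frac{k^2\operatorname{Tr}M^2+k(\operatorname{Tr}M)^2}{n^2}\le\frac{kD+D^2/k}{n^2}.$$
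We have $\operatorname{Tr}[MX_Z^2]=\operatorname{Tr}[M^{(1)}ZZ^{\mathsf T}]+\operatorname{Tr}[M^{(2)}Z^{\mathsf T}Z]$. As a quadratic form in $Z$, this has Hilbert–Schmidt norm at most $\sqrt k\,(\|M^{(1)}\|_2+\|M^{(2)}\|_2)$. It follows that the form $X\mapsto4k\operatorname{Tr}[MX^2]$ also satisfies (4.3). By Lemmas 4.4(2) and 3.1, so does $\mathcal F$.

In both cases, $\mathbb E\,\Lambda(\mathcal F,\Delta)\lesssim\theta^2(k\sqrt D+D)/(k^2d)$. Now apply Corollary 3.1. ∎

*Proof of (4.2).* Here $q\le k$. Use the tilted instance. By Lemma 4.3(2), $S$ and $T$ have the same support almost surely, so the support condition holds. Write $\Delta=\Delta^{(1)}+\Delta^{(2)}$ for the two terms in Definition 3.1.

Since $D\le qd\le2kn$, Lemma 4.2 with $l=n$ gives $\mathbb E\,\Lambda(\mathcal K,X)^2\lesssim k^2D/d^2$. By Lemmas 4.4(1) and 3.1,
$$\mathbb E\,\Lambda(\mathcal F,\Delta^{(1)})\lesssim\frac{d\theta^2}{k^2n}\cdot\frac{k\sqrt D}d\lesssim\frac{\theta^2\sqrt D}{kd}.$$

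The matrix $WW^\dagger-P_1$ is traceless, has a unitarily invariant distribution, and is independent of the mask. Its expected squared Hilbert–Schmidt norm is $2k+k(k-1)/n\le3k$. By (2.4) and Lemma 4.1,
$$\mathbb E\,\Lambda(\mathcal F,\Delta^{(2)})\le\mathbb E\,\mathcal F(\Delta^{(2)})\lesssim d\,\mathbb E\,\mathcal K(\Delta^{(2)})\lesssim\frac{\theta^4D}{kd}.$$
Lemma 3.1(2) and Corollary 3.1 now give $m^*\gtrsim kd/(\theta^2\sqrt D+\theta^4D)$. ∎

It remains to prove the four lemmas.

*Proof of Lemma 4.1.* We have $w_{uv}\le\frac32(1/t_u+1/t_v)$. The first claim follows by applying (2.2) to $X$ and to $X^\dagger$.

Let $E_{uv}=\mathcal I^*(|v\rangle\langle u|)$ and $e_u=\min\{1,t_u\}$. Then $\operatorname{Tr}E_{uu}=t_u$ and $\sum_uE_{uu}\preceq I$, so $\|E_{uu}\|_\infty\le e_u$. Also $q\sum_ue_u\le D$. Complete positivity and (2.1) give
$$E_{uv}E_{uv}^\dagger\preceq e_uE_{vv}.\tag{4.4}$$
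Taking traces, $\sum_{u\sim v}\|E_{uv}\|_2^2/t_v\le q\sum_ue_u\le D$. Since $E_{vu}=E_{uv}^\dagger$, the same bound holds with $t_u$ in the denominator. This proves the second claim.

Write $N=N_1+N_2$, where $N_1$ comes from the first term of $w_{uv}$. By (4.4),
$$N_2\preceq q(1+1/\lambda)I=(q+5k)I.$$
As $\operatorname{Tr}N_2\le3D$, we get $\|N_2\|_2^2\le3(q+5k)D$.

Again by (4.4), $N_1\preceq\mathcal I^*(B)$, where $B$ is diagonal with entries $b_v=\sum_{u\sim v}e_u/\sqrt{t_ut_v}$. By (2.2), Cauchy–Schwarz, and $e_u^2/t_u\le e_u$,
$$\|N_1\|_2^2\le\operatorname{Tr}\mathcal I^*(B^2)=\sum_vt_vb_v^2\le q\sum_v\sum_{u\sim v}e_u\le qD.\qquad∎$$

*Proof of Lemma 4.2.* Condition on the splitting, and index the pairs $u\sim v$ by a single letter. The family $(F_e)$ is closed under adjoints. Therefore
$$\mathcal K(X_Z)\le4\,\mathcal K(V_1ZV_2^\dagger)=4\sum_e|\operatorname{Tr}[V_2^\dagger F_eV_1Z]|^2$$
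for all real $Z$. The Hilbert–Schmidt norm of the last sum, as a form in $Z$, is at most that of the Gram matrix of the $V_2^\dagger F_eV_1$. Hence
$$\Lambda(\mathcal K,X)^2\le16\sum_{e,f}|\operatorname{Tr}[F_e^\dagger P_2F_fP_1]|^2.$$
Let $A_e$ be the block of $F_e$ that maps $\mathcal H_1$ to $\mathcal H_2$. Applying (2.3) to $P_1$ and to $P_2$, the expectation of this sum is at most
$$\frac{kl}{n^4}\left(kl\sum_{e,f}|\operatorname{Tr}A_e^\dagger A_f|^2+l\,\Big\|\sum_eA_eA_e^\dagger\Big\|_2^2+k\,\Big\|\sum_eA_e^\dagger A_e\Big\|_2^2+\Big(\sum_e\|A_e\|_2^2\Big)^2\right).$$

We bound these terms using Lemma 4.1. The Gram matrix of the $A_e$ has operator norm at most $3$ and trace at most $3D$. So the first sum is at most $9D$, and the last term is at most $9D^2$. Each of the two middle matrices is dominated by a compression of $N$, so its squared norm is $O((q+k)D)$. ∎

*Proof of Lemma 4.3.* Let $R=\mathcal I_c(GG^\dagger)/(5k)$. The conditioning on $G$ gives $dS_c\succeq R/4$, and it at most doubles the expectation of any nonnegative variable. It is thus enough to prove both claims with $R$ in place of $dS_c$ and with $G$ unconditioned. In each claim we bound the least valid constant $\kappa$, and then we take the larger of the two.

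For $x\in\mathbb C^q$, let $b_j$ be the eigenvalues of $\mathcal I_c^*(xx^\dagger)$. Then $x^\dagger Rx$ is distributed as
$$\frac1{5k}\sum_{a=1}^{5k}\sum_jb_j\xi_{aj},\qquad\text{where }\sum_jb_j=x^\dagger T_cx\text{ and }0\le b_j\le\|x\|^2,$$
and the $\xi_{aj}$ are independent standard exponentials.

*First claim.* Let $s\ge1$, and suppose $x^\dagger(T_c+s\lambda I)x=1$. Then $\sum_jb_j\le1$ and $b_j/(5k)\le1/(sq)$. By Bernstein's inequality, $|x^\dagger(R-T_c)x|\le1/4$ except with probability $2e^{-\Omega(sq)}$.

Take a union bound over a $1/4$-net for the norm defined by $T_c+s\lambda I$. Except with probability $2\cdot81^qe^{-\Omega(sq)}$,
$$s(R+\lambda I)\succeq R+s\lambda I\succeq\tfrac12(T_c+s\lambda I)\succeq\tfrac12(T_c+\lambda I).$$
So $\Pr[\kappa>2s]\le2e^{-\Omega(s)}$ once $s$ exceeds an absolute constant, and $\mathbb E\kappa^2\lesssim1$.

*Second claim.* Work on the support of $T_c$, and let $R'=T_c^{-1/2}RT_c^{-1/2}$. For a unit vector $x$, the variable $x^\dagger R'x$ has the form above with $\sum_jb_j=1$. Chernoff bounds give
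$$\Pr[x^\dagger R'x\le s]\le e^{5k}\prod_j(1+b_j/s)^{-5k}\le(es)^{5k},$$
$$\Pr[x^\dagger R'x\ge s]\le e^{-5ks/2}\prod_j(1-b_j/2)^{-5k}\le(2e^{-s/2})^{5k}.$$

Let $t>0$ be small. Suppose that $\|R'\|_\infty\le1/t$, and that $x^\dagger R'x\ge4t$ on a $t$-net. Then every unit $x$ has $\|R'^{1/2}x\|\ge2\sqrt t-t/\sqrt t=\sqrt t$, so $\kappa\le1/t$. Since $k\ge q$, for $t$ below an absolute constant,
$$\Pr[\kappa>1/t]\le(3/t)^{2q}(4et)^{5q}+81^q(2e^{-1/(4t)})^{5q}\lesssim t^3.$$
This gives $\mathbb E\kappa^2\lesssim1$. ∎

*Proof of Lemma 4.4.* Let $Y=\mathcal I(X)$. If $q\le k$, Lemma 4.3(2) and operator monotonicity give $S_c^{-1/2}\preceq\sqrt{d\kappa_c}\,T_c^{-1/2}$. The function $A\mapsto\operatorname{Tr}[AYAY]$ is monotone on positive matrices. The first part follows, using the first term of $w_{uv}$.

For the second part, let $\mu=\lambda/d$. For $s,s'>0$, the AM–GM inequality gives
$$\frac1{\sqrt{ss'}}\le\frac12\left(\frac{s'+\mu}{s'(s+\mu)}+\frac{s+\mu}{s(s'+\mu)}\right).$$
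The matrix $Y$ is Hermitian and supported on the support of $S$. Applying the inequality entrywise in an eigenbasis of $S$ gives
$$\mathcal F(X)\le\operatorname{Tr}[(S+\mu I)^{-1}Y^2]+\mu\operatorname{Tr}[(S+\mu I)^{-1}YS^{-1}Y].\tag{4.5}$$
Since $\sigma\succeq(P_1+P_2)/(4k)$, we have
$$\begin{pmatrix}\sigma&X\\X&4kX^2\end{pmatrix}\succeq0.$$
Applying $\mathcal I$ and then (2.1) gives $YS^{-1}Y\preceq4k\,\mathcal I(X^2)$. Also, Lemma 4.3(1) gives $(S_c+\mu I)^{-1}\preceq d\kappa_c(T_c+\lambda I)^{-1}$. So block $c$ contributes at most $d\kappa_c\mathcal K_c(X)$ to the first term of (4.5), and at most $4k\kappa_c\operatorname{Tr}[M_cX^2]$ to the second. ∎

## 5 Lower Bounds for Pure Targets

A pure target leaves no room for a mask, so we argue directly. The first bound also covers the ranks $r<8$ omitted from Section 4.

**Theorem 5.1.** *For all parameters, $m^*\gtrsim\varepsilon^{-2}(1+d/D)$.*

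*Proof.* Let $(\psi,w)$ be a uniformly random orthonormal pair, and let $\psi_t=\cos t\,\psi+\sin t\,w$. The target is $\psi\psi^\dagger$. Its trace distance from $\psi_\varepsilon\psi_\varepsilon^\dagger$ is $2\sin\varepsilon\ge\varepsilon$. Fix the coins, and let $f(t)$ be the acceptance probability on input $\psi_t$.

Fix $t$ and a node. Let $J$ be a Stinespring isometry for its instrument, and let $S=\mathcal I(\psi_t\psi_t^\dagger)$. As $L$ ranges over block-diagonal Hermitian matrices, the vectors $(L\otimes I)J\psi_t$ form a real space of dimension at most $Kq^2$. Choose $L$ so that $(L\otimes I)J\psi_t$ is the real-orthogonal projection of $J\dot\psi_t$ onto this space. For every block-diagonal Hermitian $L'$,
$$\operatorname{Tr}[L'\dot S]=2\operatorname{Re}\langle(L'\otimes I)J\psi_t,\ J\dot\psi_t\rangle=\operatorname{Tr}[L'(LS+SL)].$$
Thus $\dot S=LS+SL$ and $\operatorname{Tr}[SL]=0$.

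Given $\psi_t$, the vector $\dot\psi_t$ is uniform on the unit sphere of a real space of dimension $2d-2$. Since $\operatorname{Tr}[SL^2]$ is the squared length of the projection,
$$\mathbb E\operatorname{Tr}[SL^2]\le\min\{1,\ Kq^2/(2d-2)\}\le\min\{1,\ D/d\}.$$

The product state $\mathbf S=\bigotimes_iS_i$ has derivative $\mathbf L\mathbf S+\mathbf S\mathbf L$, where $\mathbf L=\sum_iL_i$. By Cauchy–Schwarz,
$$|f'(t)|^2\le4\operatorname{Tr}[\mathbf S\mathbf L^2]=4\sum_i\operatorname{Tr}[S_iL_i^2].$$
Integrating over $t$, and averaging over the pair and the coins, gives $1/3\le2\varepsilon\sqrt{m\min\{1,D/d\}}$. ∎

*Proof of the lower bound in Theorem 1.4.* Let $\psi$ be Haar random. Choose an orthonormal basis $(e_j)$ of $\psi^\perp$, and put
$$w=\frac1{\sqrt{d-1}}\sum_jz_je_j,\qquad\phi=\cos\varepsilon\,\psi+\sin\varepsilon\,w.$$
The target is $\psi\psi^\dagger$ and the alternative is $\phi\phi^\dagger$. We compare both with the reference state
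$$\bar\rho=\mathbb E_z\,\phi\phi^\dagger=(1-\gamma)\psi\psi^\dagger+\gamma I/d,\qquad\gamma=\frac d{d-1}\sin^2\varepsilon.$$
The instrument is now a POVM $(E_c)$, whose elements we may take to be nonzero. Put $t_c=\operatorname{Tr}E_c$, $p_c=\operatorname{Tr}[E_c\bar\rho]$ and $y_c=dp_c/t_c$. The form at $\bar\rho$ is $\mathcal F(X)=\sum_c(\operatorname{Tr}E_cX)^2/p_c$. We have $\mathbb Ey_c=1$ and $\sum_c\|E_c\|_\infty\le D$.

With $L=\log(1/\varepsilon)$, we claim that
$$\mathbb E[1/y_c]\le1+O(L\|E_c\|_\infty/t_c).\tag{5.1}$$
Let $j=\lfloor t_c/\|E_c\|_\infty\rfloor$. Then $E_c/t_c$ is a convex combination of matrices $P/j$, with $P$ a rank-$j$ projector. By convexity it suffices to treat $y=(1-\gamma)x+\gamma$, where $x=(d/j)\,\psi^\dagger P\psi$. If $j\ge2$, the Beta distribution gives
$$\mathbb E[1/x]=\frac{j(d-1)}{d(j-1)}\le1+\frac2j,$$
and $1/y\le(1-\gamma)/x+\gamma$. If $j=1$, the density of $x$ is at most $1$, so $\mathbb E[1/y]\le1+\int_0^1dx/y=1+O(L)$. This proves (5.1).

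For the target, $X_0=\psi\psi^\dagger-\bar\rho=\frac\gamma{1-\gamma}(\bar\rho-I/d)$. Since $\mathbb E[(y_c-1)^2/y_c]=\mathbb E[1/y_c]-1$,
$$\mathbb E\,\mathcal F(X_0)\lesssim\gamma^2\sum_c\frac{t_c}d\big(\mathbb E[1/y_c]-1\big)\lesssim\frac{\varepsilon^4LD}d.$$

For the alternative, $\phi\phi^\dagger-\bar\rho=X_1+X_2$, where
$$X_1=\sin\varepsilon\cos\varepsilon\,(\psi w^\dagger+w\psi^\dagger),\qquad X_2=\sin^2\varepsilon\,(ww^\dagger-\mathbb E_zww^\dagger).$$
We have $p_c\ge\cos^2\varepsilon\;\psi^\dagger E_c\psi$. So Cauchy–Schwarz gives $\mathcal F(X_1)\le4\varepsilon^2\|w\|^2$ for every real vector $z$. This form in $z$ has rank at most $D$, and hence $\Lambda(\mathcal F,X_1)\le4\varepsilon^2\sqrt D/(d-1)$.

Next, $\operatorname{Var}_z(w^\dagger E_cw)\le2t_c\|E_c\|_\infty/(d-1)^2$. Together with (5.1), this gives $\mathbb E\,\mathcal F(X_2)\lesssim\varepsilon^4LD/d$.

Suppose $m(\varepsilon^2\sqrt D+\varepsilon^4LD)/d$ is below a small constant. By Lemma 3.1(2) and Markov's inequality, with probability at least $0.9$, Lemma 3.2 applies at $\bar\rho$ to both $X_0$ and $X_1+X_2$. The average acceptance probabilities on the target and the alternative then differ by at most $0.1+1/9<1/3$, a contradiction. ∎

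## 6 Upper Bounds

By leaving bits unused, we may assume $Kq\le d$, so that $D=Kq^2\ge2$. Let $h=1+rd/D$.

### 6.1 Outline of Proof

The referee fixes a rank-$r$ projector $\Pi$ with $\Pi\sigma\Pi=\sigma$. Define
$$\ell=\operatorname{Tr}[\rho(I-\Pi)],\qquad\Gamma=\|\Pi\rho\Pi-\sigma\|_2^2.$$
Both vanish if $\rho=\sigma$. By gentle measurement, $\|\rho-\Pi\rho\Pi\|_1\le2\sqrt\ell$. Also $\|\Pi\rho\Pi-\sigma\|_1\le\sqrt{r\Gamma}$. Hence
$$\|\rho-\sigma\|_1\ge\varepsilon\quad\Longrightarrow\quad\ell\ge\varepsilon^2/16\ \text{ or }\ \Gamma\ge\varepsilon^2/(4r).\tag{6.1}$$
We construct four blind tests, each with error probability at most $1/6$.

**Lemma 6.1 (Support Test).** *$O(hr/\varepsilon^2)$ nodes distinguish $\Gamma=0$ from $\Gamma\ge\varepsilon^2/(4r)$.*

**Lemma 6.2 (Weight Test).** *$O(h/\varepsilon^4)$ nodes distinguish $\ell=0$ from $\ell\ge\varepsilon^2/16$.*

**Lemma 6.3 (Kernel Test).** *If $q\ge2r$ and $K\ge2$, then $O(h/\varepsilon^2)$ nodes distinguish $\ell=0$ from $\ell\ge\varepsilon^2/16$.*

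**Lemma 6.4 (Haar Test).** *$O(rd/(\sqrt D\varepsilon^2))$ nodes distinguish $\rho=\sigma$ from $\|\rho-\sigma\|_1\ge\varepsilon$.*

### 6.2 Shadows with Unmeasured Qubits

Write $\mathbb C^d=C\otimes Q\otimes B$, with $\dim C=K$ and $\dim Q=q$. Each node applies its own uniformly random Clifford unitary $U$, drawn from the public coins. It measures $C$ in the computational basis, discards $B$, and sends the outcome together with $Q$.

Call a Pauli string $P$ *visible* if $UPU^\dagger$ is diagonal on $C$ and trivial on $B$. The visible strings span an algebra. The referee can measure any observable in the tensor product of the nodes' visible algebras, with the same statistics as on $\rho^{\otimes m}$.

Each nonidentity string is visible with probability $p=(D-1)/(d^2-1)$. For $X=\sum_Px_PP$, define
$$\widehat X=x_II+\frac1p\sum_{P\ne I\text{ visible}}x_PP,$$
so that $\mathbb E\widehat X=X$.

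**Lemma 6.5.** *For every complex matrix $X$, with $x=\operatorname{Tr}[\rho X]$,*
$$\mathbb E\operatorname{Tr}\big[\rho(\widehat X-xI)^\dagger(\widehat X-xI)\big]\lesssim\frac dD\|X\|_2^2+\operatorname{Tr}[\rho X^\dagger X].$$

*Proof.* Up to signs, the Clifford group is transitive on ordered anticommuting pairs of Pauli strings. It is also transitive on ordered commuting pairs of distinct nonidentity strings. Among the $D$ visible strings, $K$ commute with all visible strings, and each of the others anticommutes with $D/2$ of them. So the probabilities that a pair of each kind is visible are
$$p_-=\frac{D(D-K)}{d^2(d^2-1)},\qquad p_+=\frac{D^2+KD-6D+4}{(d^2-1)(d^2-4)}.$$
For traceless $X$ and $Y$, expanding in Pauli strings gives
$$\mathbb E[\widehat X\widehat Y]=\frac{p-p_+}{dp^2}\operatorname{Tr}[XY]\,I+\frac{p_++p_-}{2p^2}XY+\frac{p_+-p_-}{2p^2}YX.$$
Since $p\ge D/(2d^2)$, the first coefficient is at most $2d/D$ and the second is $O(1)$. The third has absolute value $O(K/D+1/d^2)=O(1/q^2)$, which is $O(d/D)$ because $D\le qd$.

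Now let $X^\circ=X-(\operatorname{Tr}X)I/d$. The left side of the lemma is at most $\mathbb E\operatorname{Tr}[\rho\,(\widehat{X^\circ})^\dagger\widehat{X^\circ}]$. By the identity above, this is
$$O\Big(\frac dD\|X\|_2^2+\operatorname{Tr}[\rho X^{\circ\dagger}X^\circ]\Big).$$
Finally, $\operatorname{Tr}[\rho X^{\circ\dagger}X^\circ]\le2\operatorname{Tr}[\rho X^\dagger X]+2\|X\|_2^2/d$, and $1/d\le d/D$. ∎

*Proof of Lemma 6.2.* The referee measures $\widehat\Pi$ on each message. The outcomes are independent, with mean $1-\ell$. By Lemma 6.5 their variance is $O(h)$. Chebyshev's inequality for their average proves the claim. ∎

*Proof of Lemma 6.1.* Let $X_1,\dots,X_{r^2}$ be an orthonormal Hermitian basis for the matrices supported on the range of $\Pi$. Put $x_a=\operatorname{Tr}[\rho X_a]$ and $\delta_a=\operatorname{Tr}[(\rho-\sigma)X_a]$, so that $\|\delta\|^2=\Gamma$. Define positive semidefinite complex matrices
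$$\Sigma_{ab}=\mathbb E\operatorname{Tr}[\rho(\widehat X_a-x_aI)(\widehat X_b-x_bI)],\qquad A_{ab}=\operatorname{Tr}[\rho X_aX_b].$$
Lemma 6.5 says that $\Sigma\preceq O(1)\cdot(\frac dDI+A)$. Clearly $\|A\|_\infty\le1$.

Since $\sum_aX_a^2=r\Pi$, we have $\operatorname{Tr}A\le r$. The operator $\sum_aX_a\otimes X_a$ is the swap on the range of $\Pi\otimes\Pi$, so
$$\operatorname{Tr}[AA^{\mathsf T}]=\operatorname{Tr}\Big[\rho^{\otimes2}\Big(\sum_aX_a\otimes X_a\Big)^2\Big]\le1.$$
Transposition preserves the positive semidefinite order. Therefore
$$\operatorname{Tr}[\Sigma\Sigma^{\mathsf T}]\lesssim\frac{r^2d^2}{D^2}+\frac{2rd}D+1=h^2.$$

Use two groups of $t$ nodes. Let $Y_a$ be the average of $\widehat X_a-\operatorname{Tr}[\sigma X_a]I$ over the first group, and define $Y_a'$ likewise for the second. The referee measures $\sum_aY_a\otimes Y_a'$. Over the coins and the measurement, the outcome has mean $\Gamma$ and second moment $\sum_{a,b}(\delta_a\delta_b+\Sigma_{ab}/t)^2$. Its variance is thus
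$$\frac{2\,\delta^{\mathsf T}\Sigma\delta}t+\frac{\operatorname{Tr}[\Sigma\Sigma^{\mathsf T}]}{t^2}\lesssim\frac{h\Gamma}t+\frac{h^2}{t^2}.$$
The referee rejects if the outcome exceeds $\varepsilon^2/(8r)$. By Chebyshev's inequality, $t=O(hr/\varepsilon^2)$ suffices. ∎

### 6.3 The Kernel Test

*Proof of Lemma 6.3.* Let $b=\min\{\lfloor q/(2r)\rfloor,\ d/(Kq)\}\ge1$. Fix $K/2$ orthogonal subspaces of $\mathbb C^d$, each identified with $\mathbb C^q\otimes\mathbb C^b$.

Each node applies its own Haar-random unitary $U$ and measures which of these subspaces, if any, contains its state. On outcome $c$, it sends $c$ and the factor $\mathbb C^q$. Otherwise it sends a spare label to report failure.

Compress $U\Pi U^\dagger$ to subspace $c$ and trace out $\mathbb C^b$. The result has rank at most $rb\le q/2$. Let $N_c$ be the projector onto its kernel. On receiving label $c$, the referee measures $\{N_c,I-N_c\}$. It rejects if any message gives the first outcome.

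The projector $\mathbf N=\bigoplus_cN_c\otimes I_b$ has rank at least $Kqb/4$. It depends only on $U\Pi$, and it satisfies $\mathbf NU\Pi=0$. Given $U\Pi$, the restriction of $U$ to $\ker\Pi$ is a Haar isometry onto the orthogonal complement of the range of $U\Pi$. Each node therefore causes rejection with probability
$$\mathbb E\operatorname{Tr}[\mathbf NU\rho U^\dagger]=\ell\cdot\frac{\mathbb E\operatorname{rank}\mathbf N}{d-r}\ge\ell\cdot\frac{Kqb}{4d}\ge\ell\min\Big\{\frac D{16rd},\frac14\Big\}.$$
This probability is zero if $\ell=0$, and is $\Omega(\varepsilon^2/h)$ if $\ell\ge\varepsilon^2/16$. The nodes are independent, so $O(h/\varepsilon^2)$ of them suffice. ∎

### 6.4 The Haar Test

*Proof of Lemma 6.4.* This is the protocol of [Che26] with a different threshold. Let $\mathcal I_U$ be the instrument of Section 6.2 with $U$ Haar random. We quote three results.

- For some constant $\gamma>0$ and every traceless Hermitian $X$, we have $\|\mathcal I_U(X)\|_2^2\ge\frac q{4d}\|X\|_2^2$ with probability at least $\gamma$ [Che26, Theorem 7.2].
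- For every input state, the expected collision probability of the label is at most $2/K$ [Che26, Lemma 7.4].
- Given $t$ copies of $\mathcal I_U(\rho)$, there is an unbiased estimator of $g=\|\mathcal I_U(\rho-\sigma)\|_2^2$ with variance $O(\sqrt\chi\,g/t+\chi/t^2)$. Here $\chi$ is the sum of the label collision probabilities under $\rho$ and $\sigma$ [Che26, Theorem 7.1].

Suppose $\|\rho-\sigma\|_1\ge\varepsilon$. The negative part of $\rho-\sigma$ has rank at most $r$ and trace norm at least $\varepsilon/2$. So $\|\rho-\sigma\|_2^2\ge\varepsilon^2/(4r)$, and with probability at least $\gamma$ we have $g\ge\beta:=q\varepsilon^2/(16rd)$.

Let a batch of $t=O(1/(\sqrt K\beta))$ nodes share one $U$. The batch rejects if its estimate exceeds $\beta/2$. Except with probability $\gamma/8$, we have $\chi\le32/(\gamma K)$. In that case, by Chebyshev's inequality, the batch distinguishes $g=0$ from $g\ge\beta$ with error at most $\gamma/8$.

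A batch thus rejects with probability at most $\gamma/4$ if $\rho=\sigma$, and at least $3\gamma/4$ if $\rho$ is far from $\sigma$. A constant number of independent batches tells these cases apart. ∎

### 6.5 The Algorithm

> **Algorithm 1: Blind certification of a target of rank at most $r$**
>
> 1. Run the support test.
> 2. On fresh nodes, run the kernel test if $q\ge2r$ and $K\ge2$. Otherwise run the weight test.
> 3. Accept if both tests accept.

By (6.1), the algorithm is correct with probability at least $2/3$.

*Proof of Theorem 1.2.* If $K\ge2$, Algorithm 1 uses $O(hr/\varepsilon^2)$ nodes. If $K=1$ and $q\ge4r$, use one qubit as a classical bit. This halves $D$ and returns us to the first case. If $K=1$ and $2r\le q<4r$, then $\sqrt D=\Theta(r)$, and Lemma 6.4 gives the required bound.

For the lower bound, note that $\sqrt D\ge r$. If $r\ge8$, then (4.1) gives $\Omega(r^2d/(D\varepsilon^2))$. Certifying the maximally mixed state on a fixed $r$-dimensional subspace takes $\Omega(r/\varepsilon^2)$ copies even centrally [OW15], which supplies the other term. If $r<8$, use Theorem 5.1. ∎

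*Proof of Theorem 1.3 and of the upper bound in Theorem 1.4.* Whenever $q<2r$, we have $D\le2rd$, and so $h\le3rd/D$. The better of Algorithm 1 and the Haar test then uses
$$O\left(\frac{rd}{D\varepsilon^2}\min\{\sqrt D,\ r+\varepsilon^{-2}\}\right)$$
nodes. For $q\le r/8$, the larger of (4.1) and (4.2) matches this. ∎

The lower bound in the proof of Theorem 1.2 needs only $\sqrt D\gtrsim r$, and the last upper bound needs only $q<2r$. This gives the bounds stated in Section 1.1 for $r/8<q<2r$.

## 7 Conclusion

We have determined the public-coin complexity of certifying a low-rank target that the nodes do not know, outside a window of constant width in $n_q$. Bits and qubits are interchangeable on each side of this window, but only qubits can carry a protocol across it. Three questions remain.

**The Critical Window.** For $r/8<q<2r$, our bounds match when $\varepsilon^{-2}=O(r)$ or $D=O(r^2)$, and otherwise leave a gap. We expect the transition to occur at $q=r$, as it does for pure targets.

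**Private Coins.** Our lower bounds also hold for private-coin protocols. Algorithm 1 needs only randomness shared between each node and the referee. We do not know whether it can be made deterministic at no cost above the threshold.

**General Spectra.** The kernel test relies on $\sigma$ having an exact kernel. It would be interesting to find the complexity when the nodes know the spectrum of $\sigma$ but not its eigenvectors, and to see how a small tail of eigenvalues smooths the threshold.
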